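\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\RHi}{\mathcal{RH}_\infty}
\newcommand{\Bc}{\mathbf{B}_\chi}
\newcommand{\Dc}{\mathbf{D}_\chi}
\newcommand{\omu}{\overline{\mu}_\chi}
\newcommand{\opsi}{\overline{\psi}_\chi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Mixed Gain and Phase Criterion for
Structured Perturbations in Stable MIMO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woolcock and Schmid gave a stability criterion for a feedback loop of two
stable real-rational systems, one of which is block diagonal. At each
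frequency, including infinity, the loop must pass either a scaled gain test or
a scaled phase test. Their proof uses the decomposition theory of sectorial
matrices and the stability theorem for integral quadratic constraints.

This paper proves the criterion in full without either tool. One scalar
identity bounds the phases of the eigenvalues of the loop, and the classical
zero exclusion argument then gives stability. Beyond elementary linear algebra,
the proof needs only the continuity of the roots of a polynomial. Two
hypotheses of the original statement, well-posedness of the loop and closedness
of the frequency sets on which the tests hold, are not needed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} a stable multiple-input multiple-output (MIMO) linear
time-invariant (LTI) plant $G\in\RHi^{n\times n}$ be placed in negative
feedback with a stable block diagonal perturbation
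$\Delta\in\RHi^{n\times n}$. We would like to conclude that the loop is stable
from bounds on the gain of $\Delta$ at some frequencies and on its phase at the
others.

For gain bounds alone the answer is classical. The small gain theorem
\cite{DV} treats unstructured perturbations. Doyle \cite{Doyle} accounted for
block structure through the structured singular value $\mu$, and bounded it
above by a quantity $\overline\mu$ obtained from scalings that commute with the
perturbation.

The corresponding theory of phase took longer to emerge. An early small phase
theorem, based on the polar decomposition, appeared in \cite{PEM}, and
\cite{TBL} refined $\mu$ for perturbations whose numerical range lies in a
sector. The phases of a matrix were studied through the sectorial decomposition
in \cite{WCKQ}, which led to the small phase theorem of \cite{CWKQ}. Mixed gain
and phase criteria followed in \cite{ZCQ} and \cite{WS23}.

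Woolcock and Schmid \cite{WS} then introduced a structured phase index $\psi$,
together with an upper bound $\overline\psi$ built from the same commuting
scalings. Their Theorem~1 is a stability test in terms of $\overline\psi$.
Their Theorem~3, which contains it, allows this test to be exchanged for the
$\overline\mu$ test on part of the frequency axis. The proofs select a scaling
and a rotation at every frequency, assemble a piecewise multiplier, decompose
quasi-sectorial matrices to obtain a margin that is uniform in frequency, and
apply the stability theorem for integral quadratic constraints (IQCs)
\cite{MR}. We are not aware of another proof in the literature.

Here we derive both theorems from a pair of inequalities. If $A$ is any square
matrix and $B$ has the prescribed block structure, then every eigenvalue
$\lambda$ of $AB$ satisfies
\begin{align*}
 |\lambda|\le\overline\mu(A)\,\|B\|,\qquad
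 |\angle\lambda|\le\overline\psi(A)+\phi(B),
\end{align*}
where $\phi$ is the phase index. Either test therefore keeps the eigenvalues of
$G(j\omega)\Delta(j\omega)$ off the ray $(-\infty,-1]$, so no closed-loop pole
can leave the left half plane as the perturbation is scaled up from zero. We
prove both inequalities directly from the definitions.

The ingredients have well-known origins. The gain inequality is Doyle's. The
phase inequality is an eigenvalue form of the bound $\psi\le\overline\psi$ of
\cite{WS}, which is deduced there from a theorem on products of semi-sectorial
matrices. Our proof instead adapts the quotient argument of Wielandt
\cite{Wielandt} and Williams \cite{Williams}, in which an eigenvalue is written
as a ratio of two quadratic forms (see also \cite[Section~1.7]{HJtopics}). A
standard shift by $\epsilon I$ keeps the forms from vanishing. The last step is
the zero exclusion principle \cite{Barmish}; a recent use of the same reduction
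to matrix nonsingularity is \cite[Section~II-C]{ZZBC}. The contribution of this
paper is to show that these elementary devices suffice for the whole criterion,
including singular and semi-sectorial frequency responses.

Section~\ref{sec:problem} describes the loop and the block structure, and
Section~\ref{sec:prelim} lists the facts that we use. The two inequalities are
proved in Section~\ref{sec:bounds} and the criterion in
Section~\ref{sec:main}. Section~\ref{sec:example} gives a loop that satisfies
the phase test but admits no phase multiplier of the form constructed in
\cite{WS}.

\emph{Notation}: The phase of a nonzero $z\in\C$ is $\angle z\in(-\pi,\pi]$,
and $\angle 0:=0$. For $\theta\ge0$ we use the sector
\begin{align}
 S(\theta):=\{z\in\C : |\angle z|\le\theta\}
 =\{\rho e^{jt} : \rho\ge0,\ |t|\le\theta\}.
\end{align}
We write $A^*$ for the conjugate transpose of $A$, $\sigma(A)$ for its
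spectrum, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.
$\RHi$ consists of the proper real-rational functions whose poles lie in the
open left half plane. At $\omega=\infty$, $G(j\omega)$ means
$\lim_{s\to\infty}G(s)$. The space of finite-energy signals on $[0,\infty)$ is
$\mathcal{L}_2^n$, and its extended space is $\mathcal{L}_{2e}^n$.

\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{WS}. For $G,\Delta\in\RHi^{n\times n}$, the
interconnection $(G,\Delta)$ is
\begin{align}\label{eq:loop}
 e_1=u_1-\Delta e_2,\qquad e_2=u_2+Ge_1 .
\end{align}
It is \emph{well-posed} if all inputs $u_1,u_2\in\mathcal{L}_2^n$ determine
unique $e_1,e_2\in\mathcal{L}_{2e}^n$, and \emph{stable} if these signals
always lie in $\mathcal{L}_2^n$. Eliminating $e_1$ from \eqref{eq:loop} leaves
$(I+G\Delta)e_2=Gu_1+u_2$, so both properties hold as soon as
\begin{align}\label{eq:goal}
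 (I+G\Delta)^{-1}\in\RHi^{n\times n}.
\end{align}

\begin{definition}
A \emph{block structure} $\chi$ is a splitting of the $n$ coordinates into
consecutive blocks, each designated \emph{scalar} or \emph{full}. Among the
complex matrices that are block diagonal for this splitting, $\Bc$ consists of
those that are a multiple of the identity on each scalar block, and $\Dc$ of
those that are a multiple of the identity on each full block. The
\emph{structured perturbations} are
\begin{align}
 \mathbf{\Delta}_\chi:=\{\Delta\in\RHi^{n\times n} :
 \Delta(j\omega)\in\Bc\text{ for all }\omega\in[0,\infty]\}.
\end{align}
\end{definition}

Thus, if $B\in\Bc$ and $D\in\Dc$, then on each block at least one of the two is
a multiple of the identity. In particular $BD=DB$. Our task divides into a
matrix problem and a system problem, which are solved by Lemma~\ref{lem:eig}
and Theorem~\ref{thm:main} respectively.

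\begin{problem}\label{prob:matrix}
For $A\in\C^{n\times n}$ and $B\in\Bc$, bound the eigenvalues of $AB$ using the
scaled gain and phase of $A$ and the gain and phase of $B$.
\end{problem}

\begin{problem}\label{prob:system}
Deduce \eqref{eq:goal} when, at each frequency, one of these bounds is small
enough.
\end{problem}

\section{Mathematical Preliminaries}\label{sec:prelim}

\begin{definition}[Phase index \cite{WS}]
For $A\in\C^{n\times n}$,
\begin{align}
 \phi(A):=\sup_{\|x\|=1}|\angle(x^*Ax)|.
\end{align}
\end{definition}
Equivalently, $\phi(A)$ is the least $\theta\ge0$ such that
$x^*Ax\in S(\theta)$ for all $x\in\C^n$. The convention $\angle0=0$ matches the
treatment of singular matrices in \cite{WS}. Any other convention could only
make the hypothesis of Theorem~\ref{thm:main} more restrictive.

We need three properties of sectors.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
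\item\label{S1} $S(\theta)$ is a closed set that contains the conjugates and
the reciprocals of its nonzero elements. If $z_1\in S(\theta_1)$ and
$z_2\in S(\theta_2)$, then $z_1z_2\in S(\theta_1+\theta_2)$.
\item\label{S2} If $\theta\le\pi/2$, then $S(\theta)$ is closed under addition.
\item\label{S3} If $\theta<\pi$, $z\in S(\theta)$ and $t>0$, then $z+t$ is a
nonzero element of $S(\theta)$.
\end{enumerate}
The first is read off from the polar form, and the second holds because the
sector is then a convex cone. For the third, $z$ is not a negative real number,
and moving such a point to the right cannot increase $|\angle z|$.

The one result that we quote is the continuity of roots
\cite[Appendix~D]{HJ}.
\begin{enumerate}[label=(R),leftmargin=3em]
\item\label{R} If polynomials of degree $m$ converge coefficientwise to a
polynomial $p$ of degree $m$, then their roots, listed with multiplicity in a
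suitable order, converge to the roots of $p$. In particular, the eigenvalues of
a matrix depend continuously on its entries.
\end{enumerate}

\section{Structured Gain and Phase Bounds}\label{sec:bounds}

\begin{definition}[Scaled gain \cite{Doyle} and scaled phase \cite{WS}]
Let $A\in\C^{n\times n}$. The number $\omu(A)$ is the infimum of
$\|DAD^{-1}\|$ over invertible $D\in\Dc$. The number $\opsi(A)$ is the infimum
of those $\alpha\in[0,\pi)$ for which some invertible $D\in\Dc$ satisfies
\begin{align}\label{eq:scaling}
 \phi(D)\le\max(0,\alpha-\pi/2),\qquad \phi(AD)+\phi(D)<\alpha .
\end{align}
If there is no such $\alpha$, then $\opsi(A):=\pi$.
\end{definition}

The first lemma takes the place of \cite[Lemma~2]{WS}, and like that result it
is proved block by block. Its two cases correspond to the two terms of the
maximum in \eqref{eq:scaling}.

\begin{lemma}\label{lem:block}
Let $B\in\Bc$ and $D\in\Dc$. If $\phi(D)=0$ or $\phi(B)+\phi(D)\le\pi/2$, then
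$w^*B^*Dw\in S(\phi(B)+\phi(D))$ for all $w\in\C^n$.
\end{lemma}

\begin{proof}
Let $B_k$, $D_k$ and $w_k$ be the blocks of $B$, $D$ and $w$. Put
$c_k:=w_k^*D_kw_k/\|w_k\|^2$, with $c_k:=0$ if $w_k=0$. Since $B_k$ or $D_k$ is
a multiple of the identity,
\begin{align}
 w^*B^*Dw=\sum_k c_k\,w_k^*B_k^*w_k .
\end{align}
Padding $w_k$ with zeros shows that $c_k\in S(\phi(D))$ and
$w_k^*B_k^*w_k\in S(\phi(B))$. If $\phi(B)+\phi(D)\le\pi/2$, the claim follows
from \ref{S1} and \ref{S2}. If $\phi(D)=0$, then every $c_k\ge0$, and the sum
equals $v^*B^*v\in S(\phi(B))$, where $v$ has blocks $\sqrt{c_k}\,w_k$.
\end{proof}

We can now solve Problem~\ref{prob:matrix}.

\begin{lemma}\label{lem:eig}
Let $A\in\C^{n\times n}$ and $B\in\Bc$. Every $\lambda\in\sigma(AB)$ satisfies
\begin{align}
 |\lambda|&\le\omu(A)\,\|B\|,\label{eq:gainbound}\\
 |\angle\lambda|&\le\opsi(A)+\phi(B).\label{eq:phasebound}
\end{align}
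\end{lemma}

\begin{proof}
For each invertible $D\in\Dc$, the matrix $AB$ is similar to
$DABD^{-1}=(DAD^{-1})B$. This gives \eqref{eq:gainbound}.

In \eqref{eq:phasebound} we may assume that the right side is less than $\pi$.
Take any $\alpha\in[0,\pi-\phi(B))$ and invertible $D\in\Dc$ satisfying
\eqref{eq:scaling}. Lemma~\ref{lem:block} applies to $B$ and $D$: if
$\alpha\le\pi/2$ then $\phi(D)=0$, and otherwise
$\phi(B)+\phi(D)<(\pi-\alpha)+(\alpha-\pi/2)=\pi/2$.

Let $\epsilon>0$, and let $\nu$ be a nonzero eigenvalue of
$(A+\epsilon D^{-1})B$. Write a corresponding eigenvector as $Dw$, and put
$y:=Bw$. Since $BD=DB$, we have $(AD+\epsilon I)y=\nu Dw\ne0$, so $y\ne0$.
Multiplying on the left by $y^*=w^*B^*$ gives
\begin{align}\label{eq:key}
 y^*ADy+\epsilon\|y\|^2=\nu\; w^*B^*Dw .
\end{align}
As $\phi(AD)<\pi$, property \ref{S3} shows that the left side is a nonzero
element of $S(\phi(AD))$. Hence $w^*B^*Dw$ is nonzero too, and we may divide by
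it. By Lemma~\ref{lem:block} and \ref{S1},
\begin{align}
 |\angle\nu|\le\phi(AD)+\phi(D)+\phi(B)<\alpha+\phi(B).
\end{align}
The closed set $S(\alpha+\phi(B))$, which contains $0$, therefore contains the
whole spectrum of $(A+\epsilon D^{-1})B$. Letting $\epsilon\to0$ and using
\ref{R}, it contains $\sigma(AB)$. Taking the infimum over $\alpha$ gives
\eqref{eq:phasebound}.
\end{proof}

\section{Main Results}\label{sec:main}

The solution of Problem~\ref{prob:system} is the criterion of Woolcock and
Schmid.

\begin{theorem}\label{thm:main}
Let $\chi$ be a block structure, $G\in\RHi^{n\times n}$ and
$\Delta\in\mathbf{\Delta}_\chi$. Suppose that at each $\omega\in[0,\infty]$ at
least one of the following holds:
\begin{align}
 \phi(\Delta(j\omega))+\opsi(G(j\omega))&<\pi,\label{eq:phasetest}\\
 \|\Delta(j\omega)\|\cdot\omu(G(j\omega))&<1.\label{eq:gaintest}
\end{align}
Then $(G,\Delta)$ is well-posed and stable.
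\end{theorem}

\begin{proof}
Put $L:=G\Delta$. A point of $(-\infty,-1]$ has phase $\pi$ and modulus at
least $1$, so by Lemma~\ref{lem:eig} it is not an eigenvalue of $L(j\omega)$.
Thus
\begin{align}\label{eq:nonsing}
 \det(I+\tau L(j\omega))\ne0\qquad\text{for all }\tau\in[0,1]
\end{align}
at each $\omega\in[0,\infty]$, and by conjugation at each $\omega<0$.

Write $L=N/q$, where $q$ is a monic polynomial with all its roots in the open
left half plane and $N$ is a polynomial matrix of degree at most $r:=\deg q$.
For $\tau\in[0,1]$ consider the polynomial
\begin{align}
 p_\tau(s):=\det\big(q(s)I+\tau N(s)\big)=q(s)^n\det(I+\tau L(s)).
\end{align}
By \eqref{eq:nonsing} at $\omega=\infty$, it has degree exactly $nr$, so its
roots vary continuously with $\tau$ by \ref{R}. By \eqref{eq:nonsing} at finite
$\omega$, they never meet the imaginary axis. The roots of $p_0=q^n$ lie in the
open left half plane, and hence so do those of $p_1$. Therefore
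$q^n/p_1\in\RHi$, and
\begin{align}
 (I+L)^{-1}=\frac{q^n}{p_1}\,\adj(I+L)\in\RHi^{n\times n},
\end{align}
which is \eqref{eq:goal}.
\end{proof}

\begin{remark}
Theorem~3 of \cite{WS} assumes that the loop is well-posed and that
\eqref{eq:phasetest} and \eqref{eq:gaintest} hold on closed sets $\Omega_\psi$
and $\Omega_\mu$ with union $[0,\infty]$. Theorem~1 of \cite{WS} is the case
$\Omega_\psi=[0,\infty]$. Both are contained in Theorem~\ref{thm:main}. No
regularity of the two sets, or of the scalings as functions of $\omega$, is
needed, because the scalings do not appear in \eqref{eq:nonsing}.
\end{remark}

\begin{remark}
The IQC theorem could also be avoided by combining zero exclusion with
\cite[Lemma~3]{WS}. That route would still depend on the phases of
semi-sectorial matrices, on their behaviour under inversion, and on the
eigenvalue theorem for semi-sectorial products quoted as \cite[Lemma~1]{WS}.
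Identity \eqref{eq:key} replaces all three. The proof above uses no matrix
decomposition, nor even the convexity of the numerical range.
\end{remark}

\begin{remark}
The exact indices $\mu_\chi$ and $\psi_\chi$ are defined so that
$1/\mu_\chi(A)$ and $\pi-\psi_\chi(A)$ are the infima of $\|B\|$ and of
$\phi(B)$ over those $B\in\Bc$ with $\det(I+AB)=0$. Theorem~\ref{thm:main} also
holds with these in place of $\omu$ and $\opsi$. In that case
\eqref{eq:nonsing} follows from the definitions, because multiplying $B$ by
$\tau\in[0,1]$ increases neither $\|B\|$ nor $\phi(B)$. The rest of the proof
is unchanged.
\end{remark}

\section{Example}\label{sec:example}

Let $\chi$ consist of two $1\times1$ blocks, and take
\begin{align}
 G(s)=\frac{1}{s+1}J,\qquad
 J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 \Delta=\diag(\delta_1,\delta_2),
\end{align}
with constants $\delta_1,\delta_2>0$. Up to a constant factor, $G$ is the
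off-diagonal part of the transfer matrix in the rotating body example of
\cite{WS}.

Since $x^*Jx$ is purely imaginary, the choice $D=I$ in \eqref{eq:scaling} gives
\begin{align}
 \opsi(G(j\omega))\le\pi/2+\arctan\omega<\pi,\qquad 0\le\omega<\infty .
\end{align}
At $\omega=\infty$ we have $\opsi(0)=0$. As $\phi(\Delta)=0$, the phase test
\eqref{eq:phasetest} holds at every frequency, and the loop is stable for all
$\delta_1,\delta_2>0$.

Both steps of the proof can be seen explicitly. The eigenvalues of $L(j\omega)$
are $\pm j\sqrt{\delta_1\delta_2}/(1+j\omega)$, so \eqref{eq:phasebound} is
attained. With $q(s)=s+1$ we find $p_\tau(s)=(s+1)^2+\tau^2\delta_1\delta_2$,
whose roots have real part $-1$ for every $\tau$.

By contrast, the multiplier in the proof of \cite[Theorem~1]{WS} requires, at
each frequency, an invertible $D\in\Dc$, a real $\beta$ and an $\epsilon>0$
such that
\begin{align}
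 X+X^*\ge\epsilon\,G(j\omega)^*G(j\omega),\qquad
 X:=e^{j\beta}(D^*)^{-1}G(j\omega).
\end{align}
Here $D$ is diagonal, so $X$ has zero diagonal and the left side has trace
zero. The right side has positive trace at every finite frequency. No such
multiplier exists, and that construction, as written, does not cover this loop.
The statement of the theorem is unaffected, as Theorem~\ref{thm:main} shows.

\section{Conclusion}

For stable real-rational systems, the structured gain and phase criterion of
Woolcock and Schmid follows from two bounds on the eigenvalues of a matrix
product and the continuity of roots. The gain bound comes from a similarity,
and the phase bound from the scalar identity \eqref{eq:key}. The two tests may
be mixed freely across frequencies because each excludes eigenvalues from the
same ray, $(-\infty,-1]$. Any further frequency-wise test that excludes this
ray can be added to the criterion with the same proof.

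\end{document}
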